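# THE DEPTH OF INCOMPLETE PREFERENCES

Claude

*Autonomous unpublished manuscript*

With finitely many states and consequences, Nau's strong state-independence axiom makes it possible to deduce, from any stated preferences, all those on which the agreeing probability/utility pairs are unanimous. This paper asks how many rounds of application of the axiom the deduction takes. Suppose there are $k$ consequences besides a best and a worst, and that the error $\varepsilon$ is measured on a scale set by state dependence. The worst-case number of rounds is then of exact order $k^2/\varepsilon^2$. Proof by contradiction from the ordinary state-independence axiom takes order $k/\varepsilon^2$ rounds if $k\ge2$ and order $1/\varepsilon$ if $k=1$, and the strong axiom does not improve these orders. In an example with three states, three consequences and one stated indifference, the gap left after $n$ direct rounds is asymptotic to $(8\pi n)^{-1/2}$ and has a Gaussian profile.

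**1. Introduction.** An axiom system for incomplete preferences is also a set of rules of inference: a decision maker states some preferences, and the axioms generate others. In the horse-lottery model of Anscombe and Aumann [2], Nau [13] showed that the usual state-independence axiom, A6, generates too few. It can miss a preference shared by every probability/utility pair that agrees with the stated ones. He compared two remedies. The first is a stronger axiom, A6\*, from which the missing preferences follow directly. The second, suggested by Seidenfeld, keeps A6 and admits *indirect reasoning*: a preference is affirmed when its contrary leads to incoherence.

Either remedy requires iteration, since each conclusion is a possible premise. Nau reports that iterating A6\* approaches the correct bound in his example, and he calls the procedure cumbersome. The question taken up here is how long the iteration must run, and whether the two remedies differ in this respect. Three lines of earlier work bear on it:

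1. Representations by sets of pairs have also been studied by Seidenfeld, Schervish and Kadane [15], Galaabaatar and Karni [6], Riella [14] and Zaffalon and Miranda [16]. These theorems describe relations that are already closed under the axioms. They do not give the number of steps needed to reach closure.
2. Kojima and Tunçel [10] extended the method of Lovász and Schrijver [11] to an iteration that converges to the convex hull of a compact quadratically constrained set. Kojima and Takeda [9] bounded its number of iterations from above. Their operators are built from the quadratic constraints, and differ from those defined by the preference axioms.
3. Finite de Finetti theorems give errors of order at most $n^{-1/2}$ for hierarchies of bilinear relaxations based on symmetric extensions [3, 5]. Their idea of conditioning repeatedly until little dependence remains underlies the upper bounds below.

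The main work of this paper is to prove matching lower bounds. For $k$ intermediate consequences and a small error $\varepsilon$, normalized as in Section 2, the worst-case numbers of rounds over all finite state spaces have the following exact orders.

| Method | $k=1$ | $k\ge2$ |
|---|---|---|
| Direct, by A6\* | $1/\varepsilon^2$ | $k^2/\varepsilon^2$ |
| Direct, by the dominance axiom of [6] | $1/\varepsilon^2$ | $k/\varepsilon^2$ |
| Indirect, by A6 or by A6\* | $1/\varepsilon$ | $k/\varepsilon^2$ |

Section 2 defines a round of inference and gives its dual form. Section 3 treats direct reasoning, Section 4 solves an example asymptotically, and Section 5 treats indirect reasoning. Section 6 comments on the results. All proofs are in the Appendix.

**2. Rounds of inference.** Let $S$ be a finite set of states. There are a worst consequence, a best consequence and $k\ge1$ intermediate ones. As in [13], $\mathcal V^{++}$ is the set of normalized state-dependent expected utility (s.d.e.u.) functions. Omitting the worst consequence, whose utility is zero, write $v\in\mathcal V^{++}$ as an array with rows
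$$v_s=p(s)(1,u_s),\qquad u_s\in[0,1]^k,$$
where $p$ is a probability distribution on $S$. For an event $E$, put $v_E=\sum_{s\in E}v_s=p(E)(1,u_E)$, and let $\bar u=u_S$. The array is a (probability/utility) *pair* if $u_s=\bar u$ whenever $p(s)>0$.

A *direction* $\mathbf B$ is a multiple of a difference of two lotteries. Its expected utility is $U_v(\mathbf B)=\sum_s\mathbf B_s\cdot v_s$, and every affine function on $\mathcal V^{++}$ has this form. A direction is *constant* if its rows are equal. In that case $E\mathbf B$ is its restriction to $E$, so that $U_v(E\mathbf B)=\mathbf B\cdot v_E$.

An *assessment* is a closed convex set $V\subseteq\mathcal V^{++}$, regarded as the set agreeing with some basis of stated preferences. Finite bases correspond to polytopes, and incoherence corresponds to $V=\emptyset$. The cone
$$K(V)=\{\mathbf B:U_v(\mathbf B)\ge0\text{ for all }v\in V\}$$
consists of what follows from the basis by transitivity, mixture-independence, continuity and the requirement that the best and worst consequences be best and worst in each state [13]. These inferences are treated as free. Let $\underline p(E)$ and $\overline p(E)$ be the minimum and maximum of $p(E)$ over $V$.

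The inferences to be counted are the following. Here $\mathbf B$ and the $\mathbf B^s$ are constant, $\mathbf B'$ is arbitrary, $\underline p(E)>0$ and $\overline p(F)>0$.

A6 (*State-independence*). From $E\mathbf B$, infer $F\mathbf B$.

A6\* (*Strong state-independence*). From $\mathbf B'$ and $\mathbf B'+E\mathbf B$, infer $\mathbf B'+(\underline p(E)/\overline p(F))F\mathbf B$.

D (*Dominance*). From $\mathbf B'+\mathbf B^s$ for all $s$, infer $\mathbf B'+\sum_s\{s\}\mathbf B^s$.

The first two are the axioms of [13], written for directions. Conclusions of A6\* with smaller coefficients follow by convexity. The third is the weak-preference form of the axiom of [6]: if $\mathbf X$ is preferred to each constant lottery that $\mathbf Y$ yields in some state, then $\mathbf X\succsim\mathbf Y$.

DEFINITION. A *round* of an axiom draws all of its conclusions whose premises lie in $K(V)$. The elements of $V$ that agree with these conclusions form the assessment $TV$, $T_*V$ or $T_DV$, for A6, A6\* or D, respectively.

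All three operators preserve inclusion, and $T_*V\subseteq TV$. Their dual description is in the manner of [11].

LEMMA 1. *Let $V$ be a nonempty assessment and let $v\in\mathcal V^{++}$.*

(i) *$v\in T_*V$ if and only if, whenever $\underline p(E)>0$ and $\overline p(F)>0$, there is an array $x$ with $x,\,v-x\in\operatorname{cone}V$ and $x_E=(\underline p(E)/\overline p(F))v_F$.*

(ii) *$v\in T_DV$ if and only if $v=\sum_sx^s$ with $x^s\in\operatorname{cone}V$ and $x^s_S=v_s$.*

(iii) *If $v\in TV$ and $p(s)>0$, then $u_s=\bar u(w)$ for some $w\in V$.*

*No round removes a pair from $V$.*

A rate of convergence needs a scale for directions. Define the *state dependence* of $v$ by
$$\delta(v)=\sum_sp(s)\|u_s-\bar u\|_\infty .$$
In the norm $\|v\|=\sum_s\|v_s\|_\infty$, this is the distance from $v$ to the pair $(p,\bar u)$. That pair is a 2-Lipschitz function of $v$. Hence $\delta$ is 3-Lipschitz, and it is within a factor of 3 of the distance to the nearest pair.

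DEFINITION. A direction $\mathbf B$ is *warranted* by $V$ if $U_v(\mathbf B)\ge-\delta(v)$ for all $v\in V$.

Every pair in $V$ weakly favors a warranted direction. Conversely, suppose every pair in $V$ strictly favors $\mathbf B$. Then $\delta$ is bounded away from zero on the compact set $\{v\in V:U_v(\mathbf B)\le0\}$, so a positive multiple of $\mathbf B$ is warranted. Thus all strictly unanimous preferences are covered, each on its own scale.

**3. The speed of direct reasoning.** Define
$$d_k^*(n)=\sup\{-U_v(\mathbf B):v\in T_*^nV\},$$
where the supremum also ranges over finite sets $S$, assessments $V$ and directions $\mathbf B$ warranted by $V$. This is the least premium, in units of utility, whose addition makes every warranted direction deducible in $n$ rounds of A6\*. Define $d_k^D(n)$ in the same way from $T_D$. The symbol $\asymp$ denotes equality up to positive absolute constant factors.

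THEOREM 1. *For all $k,n\ge1$,*
$$d_k^*(n)\asymp\min\{1,k/\sqrt n\},\qquad d_k^D(n)\asymp\min\{1,\sqrt{k/n}\}.$$
*More precisely, $d_k^*(n)\le k/(2\sqrt n)$ and $d_k^D(n)\le\sqrt{k/(4n)}$. The lower bounds hold for finite bases.*

The difference between the two axioms has a statistical explanation. By Lemma 1, an s.d.e.u. function survives a round when it is an average of "posteriors" in $V$. Under D, the posteriors correspond to observing the state. Under A6\*, they correspond to observing one bit. The lower bound for A6\* adapts the hypercube construction used to show that estimating a distribution on $k$ points from one-bit messages requires order $k^2/\varepsilon^2$ observations [1, 7].

The upper bound gives a quantitative form of Theorem 4 of [13].

COROLLARY. *The sets $T_*^nV$ decrease to the convex hull of the pairs in $V$. If $V$ is a polytope containing a pair, their Hausdorff distance from this hull is $O(n^{-\alpha})$ for some $\alpha>0$ depending on $V$.*

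**4. Two equally likely states: an example.** Slow convergence occurs for very simple assessments. Let $S=\{1,2,3\}$ and $k=1$. Suppose the decision maker says only that she is indifferent between receiving the best consequence in state 1 and receiving it in state 2, with the worst consequence otherwise. Thus $V=\{v:p(1)=p(2)\}$.

Let $\mathbf X$ and $\mathbf Y$ be the same two bets with the intermediate consequence as the prize. Every agreeing pair is indifferent between them, and both $\mathbf X-\mathbf Y$ and $\mathbf Y-\mathbf X$ are warranted. The gap that remains after $n$ rounds, when the prize has expected utility $y$, is
$$g_n(y)=\max\{U_v(\mathbf X-\mathbf Y):v\in T_*^nV,\ \bar u=y\}.$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

THEOREM 2. *In this example, $2\sqrt n\,g_n(y)\to\varphi(\Phi^{-1}(y))$ uniformly on $[0,1]$. In particular,*
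$$\max_{v\in T_*^nV}U_v(\mathbf X-\mathbf Y)\sim\frac1{\sqrt{8\pi n}}.$$

So the principle that a comparison of two bets does not depend on the prize is not obtained here in any finite number of rounds of A6\*. The example also shows that the exponent in the corollary cannot always exceed $1/2$.

**5. The speed of indirect reasoning.** To establish $\mathbf B$ indirectly with error $\varepsilon$, add the contrary hypothesis $U_v(\mathbf B)\le-\varepsilon$ to the assessment and derive incoherence. Accordingly, let
$$r_k(n)=\sup\bigl\{\varepsilon\ge0:T^n\{v\in V:U_v(\mathbf B)\le-\varepsilon\}\ne\emptyset\bigr\},$$
with $S$, $V$ and $\mathbf B$ ranging as before. Define $r_k^*(n)$ from $T_*$ in the same way. Clearly $r_k^*(n)\le r_k(n)$.

THEOREM 3. *For all $n\ge1$,*
$$r_1^*(n)\asymp r_1(n)\asymp1/n,\qquad r_k^*(n)\asymp r_k(n)\asymp\min\{1,\sqrt{k/n}\}\quad(k\ge2).$$
*More precisely, $r_1(n)\le1/n$ and $r_k(n)\le\sqrt{k/(4n)}$. With $N=\max\{1,\lfloor k/2\rfloor\}$, the lower bounds hold for $5N$ states and a basis of $2N$ indifferences involving only the best and worst consequences.*

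The change of exponent is geometric. Under the contrary hypothesis, each surviving utility vector must be an average of earlier ones that lie at mean distance at least $\varepsilon$ from it. An interval therefore loses length of order $\varepsilon$ in each round. In a disc the displacements can be tangential, and the radius need fall only by order $\varepsilon^2$. The same geometry drives the game of Kohn and Serfaty [8] for motion by curvature. The added difficulty here is to decompose the whole s.d.e.u. function, for all events $E$ and $F$, with the weights that A6\* prescribes.

**6. Discussion.** Nau favors A6\* because it is an elementary postulate that makes indirect reasoning unnecessary. Theorems 1–3 measure the cost of that choice. In the example of Section 4, accuracy $\varepsilon$ takes about $1/(8\pi\varepsilon^2)$ direct rounds of A6\*, while $\lfloor1/\varepsilon\rfloor+1$ rounds of A6 suffice for a proof by contradiction. For $k\ge2$, the worst-case cost is a factor of order $k$. Dominance removes this factor without indirect reasoning, by using one premise for each state.

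These results count the depth of an argument, with any number of inferences allowed in each round. They are not bounds on running time. They are also worst-case results relative to the scale of Section 2. In particular, the example giving the factor $k^2$ uses a warranted direction with very large entries, although the other examples do not. The sharp dependence on the number of states is not determined here.

## APPENDIX

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

PROOF OF LEMMA 1. Put $t=\underline p(E)/\overline p(F)$. If $x$ exists and the premises of A6\* lie in $K(V)$, then
$$U_v(\mathbf B'+tF\mathbf B)=U_{v-x}(\mathbf B')+U_x(\mathbf B'+E\mathbf B)\ge0.$$
Also $v\in V$, since $v\in\operatorname{cone}V$ has total probability one.

Conversely, the convex cone $\{(x+x',x_E):x,x'\in\operatorname{cone}V\}$ is closed, because the total probability of $x+x'$ bounds both terms. If it omits $(v,tv_F)$, a separating functional $(\mathbf B',\mathbf B)$ satisfies $\mathbf B',\mathbf B'+E\mathbf B\in K(V)$ and $U_v(\mathbf B'+tF\mathbf B)<0$. This proves (i). The same argument with the cone $\{(\sum_sx^s,(x^s_S)_s):x^s\in\operatorname{cone}V\}$ proves (ii).

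If $u_s\notin\{\bar u(w):w\in V\}$, separation gives a constant $\mathbf B\in K(V)$ with $U_v(\{s\}\mathbf B)<0$. This proves (iii).

Finally, set
$$\lambda=\frac{\underline p(E)}{p(E)}\,\frac{p(F)}{\overline p(F)}\in[0,1],\qquad\kappa=\frac{\lambda}{1-\lambda}\quad(\lambda<1).\tag{1}$$
For a pair $v\in V$, take $x=\lambda v$ in (i) and $x^s=p(s)v$ in (ii). $\square$

Two consequences will be used. First, for $v\in V$ the condition in (i) holds with $x=0$ if $p(F)=0$. Otherwise it holds with $x=\lambda v'$ if there are $v',v''\in V$, having the same probabilities as $v$, such that
$$v=\lambda v'+(1-\lambda)v'',\qquad u'_E=u_F.\tag{2}$$
Second, by monotonicity and convexity,
$$W_t\subseteq T_*(\operatorname{conv}W_{t+1})\ \ (0\le t<n)\quad\Longrightarrow\quad W_0\subseteq T_*^n(\operatorname{conv}W_n).\tag{3}$$

PROOF OF THEOREM 1. *Upper bounds.* Both errors are at most 1, since $\delta\le1$.

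Let $v\in T_*V$. Apply Lemma 1(i) with $E=S$, and multiply $x$ by $\overline p(F)\le1$. It follows that, for each event $F$, $v$ is the mean of a random $v'\in V$ whose mean utility $\bar u'$ is $u_F$ with probability $p(F)$ and $u_{F^c}$ otherwise. (This is trivial if $p(F)=0$.) Writing $\xi_s=1$ on $F$ and $\xi_s=-1$ elsewhere,
$$\mathbb E\|\bar u'-\bar u\|_1=\Bigl\|\sum_s\xi_sp(s)(u_s-\bar u)\Bigr\|_1 .$$
Some $F$ makes this at least $\delta(v)$. To see why, let $j(s)$ be a coordinate of $u_s-\bar u$ of largest absolute value, and let $\sigma_s\in\{\pm1\}$ be its sign. Take $\zeta$ uniform on $\{\pm1\}^k$ and $\xi_s=\sigma_s\zeta_{j(s)}$. The inner product of the displayed sum with $\zeta$ then has expectation $\delta(v)$.

Starting from $v^0\in T_*^nV$, iteration gives a martingale $v^t\in T_*^{n-t}V$ with $\mathbb E\delta(v^t)\le\mathbb E\|\bar u^{t+1}-\bar u^t\|_1$. Each coordinate of $\bar u^t$ is a martingale in $[0,1]$, so its squared increments have total expectation at most $1/4$. By Cauchy–Schwarz,
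$$\min_{t<n}\mathbb E\delta(v^t)\le k/(2\sqrt n).\tag{4}$$
For warranted $\mathbf B$ and every $t$, $-U_{v^0}(\mathbf B)=-\mathbb EU_{v^t}(\mathbf B)\le\mathbb E\delta(v^t)$. This proves the bound for A6\*.

For D, Lemma 1(ii) gives a martingale that moves $\bar u$ to $u_s$ with probability $p(s)$. Hence $\sum_{t<n}\mathbb E\delta(v^t)^2\le\sum_{t<n}\mathbb E|\bar u^{t+1}-\bar u^t|^2\le k/4$, and the bound follows in the same way.

*Lower bound for D.* Let $S=\{1,\dots,k\}\times\{\pm1\}$, and let $V$ require $p$ to be uniform. The direction defined by
$$-U_v(\mathbf B)=\sum_{j,\sigma}\sigma\,p(j,\sigma)\,u_{(j,\sigma),j}$$
is warranted. Let $v(y,M)$ be the array in which $u_{(j,\sigma)}$ is the vector $y$ with $\sigma M_j$ added to coordinate $j$. It is affine in $(y,M)$ and has $-U_v(\mathbf B)=k^{-1}\sum_jM_j$. It lies in $V$ if $y\in[0,1]^k$ and $M_j=\theta_jy_j(1-y_j)$ with $0<\theta_j\le1$.

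Draw $s$ uniformly and put
$$y'=u_s,\qquad M'_j=\theta'_jy'_j(1-y'_j),\qquad\theta'_j=\frac{\theta_j}{1-\theta_j^2y_j(1-y_j)/k}.$$
Then $\mathbb E(y',M')=(y,M)$, which is the decomposition required by Lemma 1(ii). Moreover $(\theta_j')^{-2}\ge\theta_j^{-2}-1/(2k)$. By induction, the array with $y_j=1/2$ and $\theta_j^{-2}=1+n/(2k)$ lies in $T_D^nV$. Thus $d_k^D(n)\ge\frac14(1+n/(2k))^{-1/2}$.

*Lower bound for A6\*.* For $k=1$, use Theorem 2, whose proof is independent, and the fact that $d_1^*$ is nonincreasing. For $k\ge2$, put
$$m=k-1,\qquad\varepsilon=\min\{1/2,\ m/\sqrt{8n}\},\qquad S=\{1,\dots,m\}\times\{\pm1\}.$$
For $z\in\{\pm1\}^m$, let $w^z$ be the pair with
$$p_z(j,\sigma)=\frac{1+\varepsilon\sigma z_j}{2m},\qquad u^z=\Bigl(\frac{1+z_1}2,\dots,\frac{1+z_m}2,0\Bigr).$$
Let $\nu$ be uniform on $\{\pm1\}^m$. Let $R$ be the array with rows $R_{(1,\sigma)}=\sigma(1,\mathbb E_\nu u^z)$ and all other rows zero. For a distribution $\mu$ on $\{\pm1\}^m$, a number $a$ and a small $\eta\ge0$, define
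$$v(\mu,a)=\mathbb E_\mu w^z+a\eta R,\qquad A(\mu)=\frac1m\sum_j\mathbb E_\mu\operatorname{Var}_\mu(z_j\mid z_{-j}).$$
The function $A$ takes values in $[0,1]$. It is concave, since each summand is a minimum of mean squared prediction errors. At $v=v(\mu,0)$,
$$\delta(v)\ge\sum_{j,\sigma}\sigma p(j,\sigma)(u_{(j,\sigma),j}-\bar u_j)=\frac\varepsilon{2m}\sum_j\operatorname{Var}_\mu z_j\ge\frac\varepsilon2A(\mu).\tag{5}$$

Construct a tree of depth $n$ with root $(\nu,1/2)$. A node $(\mu,a)$ has one child $(\mu^F,a^F)$ for each nonempty proper event $F$, given by
$$\lambda_F\mu^F(z)=p_z(F)\mu(z)+a\eta\,[1_F(1,1)-1_F(1,-1)]\,\nu(z),$$
$$a^F=a+A(\mu^F)-\bar A,\qquad\bar A=\lambda_FA(\mu^F)+\lambda_{F^c}A(\mu^{F^c}).$$
Here $\lambda_F$ is the normalizing constant. These definitions give $\lambda_F+\lambda_{F^c}=1$ and
$$v(\mu,a)=\lambda_Fv(\mu^F,a^F)+\lambda_{F^c}v(\mu^{F^c},a^{F^c}),\qquad\lambda_Fv(\mu^F,a^F)_S=v(\mu,a)_F.\tag{6}$$

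First take $\eta=0$. Then $\mu^F$ and $\mu^{F^c}$ are the posteriors after observing a bit $Y$ with success probability $p_z(F)$. Therefore
$$A(\mu)-\bar A=\frac1m\sum_j\mathbb E\,\frac{\operatorname{Cov}(z_j,Y\mid z_{-j})^2}{\operatorname{Var}(Y\mid z_{-j})}.$$
Let $q$ be the number of indices $j$ for which $F$ contains exactly one of $(j,\pm1)$. Only these contribute, and each covariance is at most $\varepsilon/(2m)$ in absolute value. Both $p_z(F)$ and $1-p_z(F)$ are at least $q/(4m)$, so each denominator is at least $q/(8m)$. Thus
$$0\le A(\mu)-\bar A\le2\varepsilon^2/m^2\le1/(4n).$$
It follows that $1/4\le A(\mu)-a\le1/2$ at every node. Every $\mu$ in the tree is strictly positive. Hence all state probabilities are positive, and the first $m$ utilities lie in $(0,1)$ in every state.

The tree is finite. By continuity, there is an $\eta\in(0,\varepsilon/48)$ for which every node satisfies $\mu>0$, $|a|\le1$, $a\le A(\mu)$ and $v(\mu,a)\in\mathcal V^{++}$, with all weights $\lambda_F$ positive. Fix this $\eta$. The parameter $a$ is now an affine function of the array:
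$$a(v)=\bigl[p(1,1)-p(1,-1)-\varepsilon(2\bar u_1-1)/m\bigr]/(2\eta).$$
Let $W$ be the convex hull of the arrays in the tree. By concavity of $A$, (5), the Lipschitz bound and $\|R\|=2$,
$$G(v):=\varepsilon a(v)/2-\varepsilon/8\le\delta(v)\qquad(v\in W).$$

For each $s$, adjoin the pair with $p(s)=1$ and utility vector $(1,\dots,1)$. Let $V$ be the convex hull of $W$ and these pairs. Any $v\in V$ is within $2\bar u_k$ of $W$, because $\bar u_k$ is the total weight on the adjoined pairs. Since $G-\delta$ is Lipschitz, the direction defined by $-U_v(\mathbf B)=G(v)-\Lambda\bar u_k$ is warranted for large $\Lambda$.

Let $W_t$ consist of the adjoined pairs and the arrays at depth at most $t$. In its convex hull, every $E\ne S$ has lower probability zero and every nonempty $F$ has upper probability one. So (6) and Lemma 1 verify the hypothesis of (3). The root lies in $T_*^nV$ and has $-U_v(\mathbf B)=\varepsilon/8$, as required. $\square$

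PROOF OF THE COROLLARY. Let $P$ be the compact set of pairs in $V$. Every $T_*^nV$ contains $\operatorname{conv}P$. By (4), each of its elements is the mean of a distribution on $V$ under which $\mathbb E\delta\le k/(2\sqrt n)$. For an element of the intersection, a weak limit of these distributions is supported on $P$. This proves the first assertion.

The Łojasiewicz inequality [4, Corollary 2.6.7] states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^q$ is at most a constant times $|f|$ for some integer $q\ge1$. Apply it on the polytope $V$ with $f=\delta$ and $g=\operatorname{dist}(\cdot,P)$. Jensen's inequality gives the second assertion with $\alpha=1/(2q)$. $\square$

PROOF OF THEOREM 2. Write $I(y)=\varphi(\Phi^{-1}(y))$, so that $I(0)=I(1)=0$ and $I''=-1/I$. Put $\Gamma(v)=U_v(\mathbf X-\mathbf Y)=p(1)u_1-p(2)u_2$.

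Since pairs are never removed, the probability bounds are the same in every round. The positive lower probabilities are $1$ for $S$ and $1/2$ for $\{1,3\}$ and $\{2,3\}$. The upper probability is $1/2$ for $\{1\}$ and $\{2\}$, and $1$ for every other nonempty event.

*Upper bound.* For some $s\in\{1,2\}$, $p(s)|u_s-\bar u|\ge\Gamma(v)/2$. Lemma 1(i) with $E=S$ and $F=\{s\}$ gives a two-point martingale step that moves $\bar u$ to $u_s$ with probability $2p(s)$. Its mean absolute displacement is $4p(s)|u_s-\bar u|\ge2\Gamma(v)$. Iterating from a maximizer in the definition of $g_n(y)$, and using the linearity of $\Gamma$,
$$2n\,g_n(y)\le\sum_{t<n}\mathbb E|\bar u^{t+1}-\bar u^t|.$$
Mertens and Zamir [12] proved that the supremum of the right side over all $[0,1]$-valued martingales starting at $y$, divided by $\sqrt n$, tends to $I(y)$. Hence $\limsup2\sqrt n\,g_n(y)\le I(y)$.

*Lower bound.* Let $v(y,M)$ have probabilities $(\frac14,\frac14,\frac12)$ and utilities $(y+2M,\,y-2M,\,y)$. Then $\bar u=y$ and $\Gamma=M$. Also $u_E=y+Me$ and $u_F=y+Mf$, where $e$ and $f$ are the conditional means of $(2,-2,0)$ on $E$ and $F$. The case $E=F=S$ is trivial. In the others, (1) gives:

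| $E$ | $F$ | $\kappa$ | Largest $\lvert f-e\rvert$ |
|---|---|---|---|
| $S$ | a singleton or $\{1,2\}$ | $1$ | $2$ |
| $S$ | $\{1,3\}$ or $\{2,3\}$ | $3$ | $2/3$ |
| $\{1,3\}$ or $\{2,3\}$ | a singleton or $\{1,2\}$ | $1/2$ | $8/3$ |
| $\{1,3\}$ or $\{2,3\}$ | $\{1,3\}$ or $\{2,3\}$ | $1$ | $4/3$ |
| $\{1,3\}$ or $\{2,3\}$ | $S$ | $2$ | $2/3$ |

In every case $\kappa(f-e)^2\le4$.

Fix a small $\eta>0$ and put $g=I-\eta$. Suppose $g(y)>0$ and $M=\theta g(y)$ with $\theta>0$ small. The $O$-terms below depend only on $\eta$. For $|\Delta|\le4M$, set
$$y'=y+\Delta,\qquad y''=y-\kappa\Delta,\qquad\bar g=\lambda g(y')+(1-\lambda)g(y''),$$
$$\theta'=M/\bar g,\qquad M'=\theta'g(y'),\qquad M''=\theta'g(y'').$$
The weighted mean of $(y',M')$ and $(y'',M'')$ is $(y,M)$. Both $g(y')$ and $g(y'')$ equal $g(y)(1+O(\theta))$, so they are positive and $M'=M(1+O(\theta))$. Thus $\Delta\mapsto Mf-M'e$ maps $[-4M,4M]$ continuously into itself. At a fixed point, (2) holds and $\Delta=M(f-e+O(\theta))$. By Taylor's theorem and $g\le I$,
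$$\bar g=g(y)-\frac{\kappa\Delta^2}{2I(y)}(1+O(\theta))\ge g(y)\bigl(1-2\theta^2-O(\theta^3)\bigr).$$

Hence there is a $\theta_0>0$ such that, for $\theta\le\theta_0$, the array $v(y,\theta g(y))$ is in $V$ and $(\theta')^{-2}\ge\theta^{-2}-4-\eta$. By induction, it is in $T_*^nV$ whenever $\theta^{-2}\ge\theta_0^{-2}+(4+\eta)n$. Therefore
$$g_n(y)\ge\frac{I(y)-\eta}{\sqrt{\theta_0^{-2}+(4+\eta)n}}.$$
Letting $n\to\infty$ and then $\eta\to0$ proves pointwise convergence. The $g_n$ are nonnegative and concave, so convergence is uniform on interior intervals. Also $g_n(y)\le2g_n(h)$ for $y\le h\le1/2$, and similarly near 1. This gives uniformity on $[0,1]$. $\square$

The proof of Theorem 3 uses two lemmas. Fix $e,f\in\mathbb R^2$ and $\lambda\in(0,1)$, and put $\kappa=\lambda/(1-\lambda)$ and $h=|e|+|f|$. A *split* of $(z,M)\in\mathbb R^2\times\mathbb R^{2\times2}$ consists of two points with
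$$\lambda(z',M')+(1-\lambda)(z'',M'')=(z,M),\qquad z'+M'e=z+Mf.$$
Write $z'=z+\Delta$ and $z''=z-\kappa\Delta$. The displacement has mean zero and mean square $\kappa|\Delta|^2$, and the second condition reads
$$\Delta=Mf-M'e.\tag{7}$$
The first lemma keeps $z$ in the unit disc by damping $M$ near the boundary.

LEMMA 2. *Suppose $\theta>0$, $|M|\le\theta(1-|z|^2)$ and $\theta(1+\kappa)h\le1/20$. There is a split in which $M'$ and $M''$ are positive multiples of $M$, and both points satisfy the bound on $M$ with $\theta$ replaced by $\theta(1+8\kappa\theta^2h^2)$.*

PROOF. The case $M=0$ is trivial. Otherwise let $g(z)=1-|z|^2>0$ and consider $|\Delta|\le2|M|h$. Both displacements have length at most $g(z)/10$, so $g(z')$ and $g(z'')$ lie between $0.7g(z)$ and $1.3g(z)$. Their weighted mean is $\bar g=g(z)-\kappa|\Delta|^2$.

Put $M'=Mg(z')/\bar g$ and $M''=Mg(z'')/\bar g$. Since $|M'|\le2|M|$, the right side of (7) maps the ball of admissible $\Delta$ into itself, and Brouwer's theorem gives a solution. Finally,
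$$g(z)/\bar g\le(1-4\kappa\theta^2h^2)^{-1}\le1+8\kappa\theta^2h^2.\qquad\square$$

The second lemma preserves the trace of $M$ at a cost of second order. Fix a smooth matrix field $Z$ on $\mathbb R^2$, of trace one, with $Z(z)=\mathrm{Id}-zz^{\mathsf T}/|z|^2$ for $|z|\ge1/2$. It can be obtained by interpolating to $\mathrm{Id}/2$ near the origin. Put $C_0=1+\sup|Z|$ and $\psi(z)=(|z|^2-1/4)_+^3$. Then $\nabla\psi^{\mathsf T}Z=0$ everywhere. For $M$ of trace $\varepsilon>0$, define
$$Q=M/\varepsilon-Z(z),\qquad\Psi(z,M)=\psi(z)+|Q|.$$
If $\Psi\le1/8$, then $|z|^2\le3/4$ and $|M|\le C_0\varepsilon$, so
$$|M|\le4C_0\varepsilon(1-|z|^2).\tag{8}$$

LEMMA 3. *Suppose $\operatorname{tr}M=\varepsilon$, $\Psi(z,M)\le1/64$, and $\omega=\varepsilon(1+\kappa)h$ is below a sufficiently small absolute constant. There is a split in which both matrices have trace $\varepsilon$ and both values of $\Psi$ are at most $\Psi(z,M)+C\omega^2$.*

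PROOF. Since $\nabla\psi^{\mathsf T}Z=0$, there is a number $\tau$ with $|\tau|\le C\varepsilon h$ such that
$$\nabla\psi(z)^{\mathsf T}M(f-e)=\varepsilon\nabla\psi(z)^{\mathsf T}Q(f-e)=\tau|Q|.$$
For $|\Delta|\le C_0\varepsilon h$, let $R=Z(z)-\lambda Z(z')-(1-\lambda)Z(z'')$. This matrix has trace zero, and $|R|\le C\kappa\varepsilon^2h^2$ by Taylor's theorem. Set
$$M'=\varepsilon[Z(z')+(1-\tau)Q+R],\qquad M''=\varepsilon[Z(z'')+(1+\kappa\tau)Q+R].$$
These have trace $\varepsilon$ and weighted mean $M$. For small $\omega$, both $|M|$ and $|M'|$ are at most $C_0\varepsilon$, so Brouwer's theorem again solves (7).

Since $|M'-M|\le C\varepsilon^2h$, the solution satisfies $|\Delta-M(f-e)|\le C\varepsilon^2h^2$. Consequently
$$\psi(z')\le\psi(z)+\tau|Q|+C\omega^2,\qquad\psi(z'')\le\psi(z)-\kappa\tau|Q|+C\omega^2.$$
The new values of $|Q|$ are at most $(1-\tau)|Q|+|R|$ and $(1+\kappa\tau)|Q|+|R|$, respectively. On addition, the terms in $\tau$ cancel. $\square$

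PROOF OF THEOREM 3. *Upper bounds.* The contrary hypothesis gives an assessment on which $\delta\ge\varepsilon$. With $o=(\frac12,\dots,\frac12)$, each of its elements satisfies
$$\sum_sp(s)|u_s-o|^2\ge|\bar u-o|^2+\varepsilon^2.$$
By Lemma 1(iii), each round that leaves a nonempty set lowers the maximum of $|\bar u-o|^2$ by at least $\varepsilon^2$. Survival for $n$ rounds thus requires $n\varepsilon^2\le k/4$.

If $k=1$, there are states of positive probability with $u_s\ge\bar u+\varepsilon/2$ and with $u_s\le\bar u-\varepsilon/2$. The range of $\bar u$ loses length at least $\varepsilon$ in each round, so $n\varepsilon\le1$.

It remains to bound $r_k^*$ from below. Assume $k\ge2$ until the last step.

*Step 1: A block of five states.* Let $G$ range over the nonempty proper subsets of $\{1,\dots,5\}$. Their centered indicators are proportional only when the sets are equal or complementary. Choose a generic plane $\Pi$ in the four-dimensional space of zero-sum vectors. The orthogonal projections $y_G$ of the indicators onto $\Pi$ are then nonzero and point in distinct directions. Define distributions
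$$\pi^G=\tfrac15(1,\dots,1)+y_G/(10|y_G|).$$
Their entries are at least $1/10$. Since $\pi^{G'}(G)=|G|/5+y_G\cdot y_{G'}/(10|y_{G'}|)$,
$$\pi^G(G)\ge\pi^{G'}(G)+c\qquad(G'\ne G).\tag{9}$$

Let $b=(b_1,b_2)$ be a basis of the zero-sum vectors orthogonal to $\Pi$, scaled so that $\|b(s)\|_1\le1$ for every $s$. Then $\sum_s\pi^G(s)b(s)=0$. The functions $1,1_G,b_1,b_2$ are linearly independent, because $y_G\ne0$. Hence there is a function $\beta^G$ with values in $\mathbb R^2$ such that
$$\sum_s\pi^G\beta^G=\sum_{s\in G}\pi^G\beta^G=0,\qquad\sum_s\pi^G\beta^Gb^{\mathsf T}=\mathrm{Id}.\tag{10}$$
These finitely many objects are fixed once and for all.

*Step 2: The assessment.* Let $S$ consist of $N$ such blocks. Assign two intermediate consequences to each block $i$, and write $u_{s,i}\in[0,1]^2$ for their utilities in state $s$. In the arrays constructed below, any leftover consequence has utility zero. Let $V$ require $\sum p(s)b(s)=0$ on each block, and define
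$$-U_v(\mathbf B)=\sum_i\ \sum_{s\in\text{block }i}p(s)\,b(s)\cdot u_{s,i}.$$
On $V$, each $u_{s,i}$ can be replaced by $u_{s,i}-\bar u_i$ in this sum. Hence $\mathbf B$ is warranted.

A *design* consists of a set $J$ of at least $N/2$ blocks, a subset $G_i$ for each $i\in J$, and a distribution $\rho$ equal to some $\pi^G$ on some one block. Let $\pi_i$ and $\beta_i$ be $\pi^{G_i}$ and $\beta^{G_i}$ placed on block $i$ and extended by zero. Given a design and points $(z_i,M_i)$ for $i\in J$, define an array by
$$p=\Bigl(1-\frac{|J|}{2N}\Bigr)\rho+\frac1{2N}\sum_{i\in J}\pi_i,\qquad p(s)z_{s,i}=p(s)z_i+\frac{\pi_i(s)}{2N}M_i\beta_i(s),$$
where $z_{s,i}=2u_{s,i}-(1,1)$. Put $z_{s,i}=0$ for $i\notin J$.

For a fixed design, the array is affine in the $(z_i,M_i)$. It lies in $V$ if $|M_i|\le\theta(1-|z_i|^2)$ for all $i\in J$, with $\theta>0$ below an absolute constant. By (10),
$$-U_v(\mathbf B)=\frac1{4N}\sum_{i\in J}\operatorname{tr}M_i.\tag{11}$$
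The conditional mean of $z_{s,i}$ on $E$ is $z_i+M_ie_i$, where
$$e_i=\frac1{2Np(E)}\sum_{s\in E}\pi_i(s)\beta_i(s).$$
Define $f_i$ likewise from $F$, and put $h_i=|e_i|+|f_i|$. Splitting every $(z_i,M_i)$ with the data $(e_i,f_i,\lambda)$, while keeping the design, yields (2).

*Step 3: The weights.* Fix an integer $0\le j\le N/2$, and compute lower and upper probabilities over all designs with $|J|\ge N-j$. Consider one such design, with $|J|=N-j+\ell$, and events with $\underline p(E)>0$ and $p(F)>0$. The claim is that all $h_i$ vanish if $\lambda=1$, and that otherwise
$$(1+\kappa)\sum_ih_i\le C,\qquad\kappa h_i^2\le C\Bigl(\frac1N+\frac1{(\ell+1)^2}\Bigr).\tag{12}$$

Let $m_E$ and $m_F$ count the nonzero $e_i$ and $f_i$. If $e_i\ne0$, then by (10) the part of $E$ in block $i$ is not empty, the whole block, $G_i$ or its complement. By (9), replacing $G_i$ by the complement of that part lowers $p(E)$ by at least $c/N$. Similarly, $p(F)$ can be raised by $c/N$ in each block with $f_i\ne0$. Hence
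$$p(E)-\underline p(E)\ge cm_E/N,\qquad\min\{p(F),\ \overline p(F)-p(F)\}\ge cm_F/N.\tag{13}$$
This settles the case $\lambda=1$. Otherwise,
$$|e_i|\le\frac C{Np(E)},\quad|f_i|\le\frac C{Np(F)},\quad1+\kappa\le\frac{p(E)}{p(E)-\underline p(E)},\quad\kappa\le\frac{p(F)}{\overline p(F)-p(F)}.$$
The last two bounds are needed only when $m_E>0$ and $m_F>0$, respectively. Together with (13), these inequalities prove the first part of (12). For nonzero $e_i$ and $f_i$ they also give
$$\kappa|e_i|^2\le\frac C{N^2p(E)(p(E)-\underline p(E))},\qquad\kappa|f_i|^2\le\frac C{N^2p(F)(\overline p(F)-p(F))}.$$

Placing $\rho$ on a block that meets $F$ shows that $\overline p(F)\ge1/20$. Of $p(F)$ and $\overline p(F)-p(F)$, one is therefore at least $1/40$, and the other is at least $c/N$. So $\kappa|f_i|^2\le C/N$.

If $E$ meets every block of $J$, then $p(E)\ge1/40$, and likewise $\kappa|e_i|^2\le C/N$. Otherwise, move $\rho$ to a block that $E$ misses. Since $\underline p(E)>0$, $E$ must meet more than $\ell$ blocks of $J$. Deleting $\ell$ of them shows that $p(E)-\underline p(E)\ge\ell/(20N)$. With (13), this gives
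$$p(E)\ge p(E)-\underline p(E)\ge c(\ell+1)/N,$$
which completes the proof of (12).

*Step 4: Survival.* Put
$$L=\lceil2n/N\rceil,\qquad n'=L(\lfloor N/2\rfloor+1),\qquad j(t)=\min\{\lfloor t/L\rfloor,\lfloor N/2\rfloor\}.$$
Then $n\le n'\le LN$. Let $\varepsilon=c_1/\sqrt L$, where $c_1$ is a sufficiently small absolute constant.

Define finite sets $W_0,\dots,W_{n'}$ recursively, recording with each array its design, parameters and ancestry. The set $W_t$ contains one *new* array for each design with $|J|\ge N-j(t)$, having $z_i=0$ and $M_i=\varepsilon Z(0)$. Thus $\Psi=0$ in each of its blocks. The set $W_t$ also contains the offspring of $W_{t-1}$, defined as follows.

For $v\in W_t$, use the probability bounds of Step 3 with $j=j(t+1)$. These are exactly the bounds of $\operatorname{conv}W_{t+1}$. For each $E,F$ with $\underline p(E)>0$ and $p(F)>0$, the offspring is $v$ itself if $\lambda=1$. Otherwise there are two offspring, obtained by splitting all blocks of $J$. A block is split by Lemma 3 until its value of $\Psi$ first exceeds $1/64$. From then on it is called *spent* and is split by Lemma 2.

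To check that the lemmas apply, follow any line of descent from a new array. By (12), $\omega_i\le C\varepsilon$, so Lemma 3 applies to every unspent block and leaves $\Psi\le1/8$. By (8), a block satisfies the bound of Lemma 2 with $\theta=4C_0\varepsilon$ up to and including the time it becomes spent.

The design is fixed along the line, so each value of $\ell$ occurs at most $L+1$ times. For each block, (12) gives
$$\sum_t\kappa h_i^2\le C(n'/N+L)\le CL.$$
As long as $\theta\le8C_0\varepsilon$, Lemma 2 applies, and its factors have product at most $\exp(C\varepsilon^2L)\le2$. By induction, $\theta$ never exceeds $8C_0\varepsilon$. Thus all the splits exist and all the arrays lie in $V$.

By the first part of (12), the increases in $\Psi$ over all unspent blocks total at most $C\varepsilon^2$ in any one step. The number of spent blocks is therefore at most $64C\varepsilon^2LN\le N/4$. At least $N/4$ blocks of $J$ still have trace $\varepsilon$, and the others have positive trace. By (11), every array constructed satisfies $U_v(\mathbf B)\le-\varepsilon/16$. Now (2) and (3) give
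$$r_k^*(n)\ge r_k^*(n')\ge\varepsilon/16\ge c\min\{1,\sqrt{k/n}\}.$$

*Step 5: The case $k=1$.* Use one block, and use only the first coordinates of $b$ and $\beta^G$ in defining $\mathbf B$ and the arrays. Then $z$ and $M$ are scalars. Keep $M=\varepsilon$ fixed and split by $\Delta=\varepsilon(f-e)$. By (12), both displacements are at most $C\varepsilon$. Starting from $z=0$ in every design, with $\varepsilon=c/n$, all descendants for $n$ steps have $|z|\le1/2$ and lie in $V$. They satisfy $U_v(\mathbf B)=-\varepsilon/4$. Hence $r_1^*(n)\ge c/n$. $\square$
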